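# The price of choosing the kernel in circular and Euclidean density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how closely a single density estimator can match the kernel estimator whose entire kernel is chosen with knowledge of the density. The data are independent, the density has a known upper bound, and the kernels have polynomially bounded range in space and frequency. No smoothness or shape is assumed. On the circle, on tori and on $\mathbb R^d$, we construct an estimator whose mean integrated squared error exceeds the risk $R$ of each such kernel $K$ by at most $R^{2/3}(\|K\|_1^2/n)^{1/3}+\|K\|_1^2/n$, up to logarithmic factors. On the circle the first term is unavoidable in the worst case, even for non-negative kernels, at risk levels from order $\|K\|_1^2/n$ to order $1/\log n$. On $\mathbb R^d$ with $d\ge11$, the price for non-negative kernels becomes negative. For large $n$, and at every density of the class with $L^2$ norm at least one, a single estimator strictly beats all such kernels whose risk is below a small constant.

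**Keywords and phrases:** Aggregation, bona fide kernels, circular data, minimax regret, oracle inequalities, trigonometric moments.

## 1. Introduction

A circular density is determined by its trigonometric moments, and a kernel estimator multiplies each sample moment by a fixed number. Methods differ in how these numbers are chosen. The classical choice is a von Mises kernel. Di Marzio, Fensore, Panzera and Taylor [8] reduce its bias by matching local trigonometric moments, which leads to signed kernels indexed by a weight function, a degree and a concentration. Flat-top kernels [17] are another option. The simulations in [8] show that the best choice changes with the population and the sample size.

Behind such comparisons lies a general question: can the data choose the *whole kernel* as well as an oracle who knows the density? Watson and Leadbetter [18] found the oracle's choice, and Cline [5] characterized the kernels which no other kernel improves. Neither result says how much of the oracle's performance is attainable.

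The known answers with leading constant one concern structured families. For a fixed kernel, the best bandwidth can be matched [16, 15]; see also [10] for other losses. The same is true of the best kernel with monotone Fourier transform [7, 14], and of the best member of a moderately large finite collection [11]. For ordered smoothers in the Gaussian model, the excess risk is of the order of the variance of one coordinate [2], which corresponds to $1/n$ here. With no restriction on the multipliers, thresholding matches the oracle only within a logarithmic factor [9].

In this paper we drop all assumptions on the form of the kernel, and show that its $L^1$ norm governs the problem. On the circle, the price of competing with kernels of norm at most $\Lambda$ and risk at most $r$ is
$$r^{2/3}(\Lambda^2/n)^{1/3},$$
up to logarithms, for $r$ between constant multiples of $\Lambda^2/n$ and $1/\log n$. The upper bound needs a known bound on the density and a polynomial limit on the resolution of the kernel. It holds on tori and Euclidean spaces too. In particular, non-negativity, which means $\Lambda=1$, is enough structure to make the oracle attainable. On $\mathbb R^d$ with $d\ge11$ the non-negative oracle can even be beaten in large samples, provided that $\|f\|_2\ge1$ and the oracle's risk is small. To our knowledge, these bounds are new.

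Several tools are borrowed. Kernels are approximated by Maurey's sampling argument [13], in the uniform form used in [4]. Candidates are compared by medians of means, as in [12], and combined by $Q$-aggregation [6, 1].

Section 2 defines the estimator. Section 3 gives the general bounds and then turns to non-negative kernels. Section 4 contains examples, and Section 5 discusses the limits of the results. Proofs are in the Appendix.

## 2. The estimator

The sample space is either $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ or $\mathbb R^d$. Angles are thus measured in turns, and $\mathbb T^1$ is the circle. Frequencies $\omega$ range over $\mathbb Z^d$ or $\mathbb R^d$, with counting or Lebesgue measure respectively. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $f\le B$, where $B\ge1$ is known. Let $P_n$ be their empirical measure, and put
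$$\varphi(\omega):=Ee^{2\pi \mathrm i\,\omega\cdot X_1},\qquad A(\omega):=|\varphi(\omega)|^2 .$$
The risk of an estimator is $R(\hat f,f):=E\|\hat f-f\|^2$.

A *kernel* is a real function $K\in L^1\cap L^2$ with integral one. It is *bona fide* if $K\geq 0$, or equivalently if $\|K\|_1=1$. If $\gamma$ is its Fourier transform, the estimator $K*P_n$ has risk
$$R(K,f)=\int\Big\{|1-\gamma|^2A+\frac1n|\gamma|^2(1-A)\Big\}\,d\omega. \tag{2.1}$$
For any square integrable multiplier $m$, we define $R(m,f)$ by the same formula with $m$ in place of $\gamma$.

Fix an integer $J\ge n$, and set $\mathcal C:=[-J,J]^d$ and $L:=d\log(dJ)$.

**Definition 2.1.** The class $\mathcal K_J$ consists of all kernels with $|\gamma(\omega)|\le1/n$ for $\omega\notin\mathcal C$. On $\mathbb R^d$ we also require $\int_{\mathbb R^d\setminus\mathcal C}|K|\le1/n$.

**Remark 2.1.** The number $J$ enters the bounds only through $L$, so it may be any power of $n$. On the circle, $\mathcal K_J$ contains every kernel whose total variation is at most $J/n$.

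### 2.1. The candidates

Let $\mathbb G$ be the set of points of $\mathcal C$ whose coordinates are multiples of $1/(100dJ^3)$. Let $C_0$ be a sufficiently large absolute constant.

**Definition 2.2.** Take integers $\Lambda\ge1$ and $q\ge4$ such that
$$H(\Lambda,q):=C_0\Lambda^2q^2L^2\le n/200 .$$
Put $\tau:=1/q$ and $\nu:=\lceil8\Lambda^2q^2\log(3|\mathbb G|)\rceil$. For $x_1,\dots,x_\nu\in\mathbb G$ and $\sigma_1,\dots,\sigma_\nu\in\{-1,0,1\}$, let
$$p(\omega):=\frac\Lambda\nu\sum_{l=1}^\nu\sigma_l\cos(2\pi\omega\cdot x_l),\qquad
m(\omega):=\begin{cases}(p(\omega)-\tau)_+&\omega\in\mathcal C,\ p(\omega)<1/2,\\ \min\{p(\omega)+\tau,1\}&\omega\in\mathcal C,\ p(\omega)\ge1/2,\\ 0&\omega\notin\mathcal C.\end{cases}$$
The set of these multipliers is denoted by $\mathcal N(\Lambda,q)$.

Small values are rounded down and large values up. This turns an additive error in the multiplier into a relative error in the risk.

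List the members $m_i$ of all these sets, and give each the weight $H_i:=H(\Lambda,q)$ of its set. Since $\log|\mathbb G|=O(L)$, a large $C_0$ ensures that $|\mathcal N(\Lambda,q)|\le e^{H(\Lambda,q)/2}$ and
$$\sum_ie^{-H_i}\le n^{-3}. \tag{2.2}$$

Split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, with empirical measures $P^1$ and $P^2$. If $W_i$ has Fourier transform $m_i$, the $i$th candidate is
$$S_i:=W_i*P_n+D_i .$$
Here $D_i$ is a continuous, square integrable correction computed from the first half. We take $D_i=0$ except in Result 3.4.

### 2.2. Combining the candidates

For each pair write $S_i-S_j=U^1+U^2$, where
$$U^1:=\frac{n_1}n(W_i-W_j)*P^1+D_i-D_j,\qquad U^2:=\frac{n_2}n(W_i-W_j)*P^2 .$$
Put $H:=H_i+H_j$. Estimate $\langle U^1,f\rangle$ by the median of the averages of $U^1$ over $\lceil8H\rceil$ equal blocks of the second half, discarding any remainder. Estimate $\langle U^2,f\rangle$ from the first half in the same way. Let $\hat t_{ij}$ be the sum of the two estimates.

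Next, take the solution $(t_i)$ of least norm of the linear inequalities
$$|t_i-t_j-\hat t_{ij}|\le b_{ij}:=15\sqrt{BH/n}\,\big(\|U^1\|+\|U^2\|\big)\qquad\text{for all }i,j. \tag{2.3}$$
For a probability vector $w$ let $S_w:=\sum_iw_iS_i$. Choose $w$ to minimize
$$\frac12\|S_w\|^2+\sum_iw_i\Big\{\frac12\|S_i\|^2-2t_i+\mathrm{pen}_i\Big\},\qquad \mathrm{pen}_i:=\|D_i\|^2+\frac{C_1LBH_i}n, \tag{2.4}$$
where $C_1$ is a large absolute constant. If the list is empty or (2.3) has no solution, set $S_w:=0$.

**Definition 2.3.** The estimator $\tilde f$ is the $L^2$ projection of $S_w$ onto $\{g:0\le g\le B,\ \int g=1\}$ on the torus, and onto $\{g:0\le g\le B,\ \int g\le1\}$ on $\mathbb R^d$.

The projection cannot increase the loss, and it ensures $\|\tilde f-f\|^2\le2B$.

**Remark 2.2.** The linear part of each candidate uses all $n$ observations. The halves serve to assess each other's contribution, so no accuracy is lost to a validation sample.

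## 3. Risk bounds

Our first result compares $\tilde f$ with all of $\mathcal K_J$ at once.

**Result 3.1.** *There is an absolute constant $C$ such that, on $\mathbb T^d$ or $\mathbb R^d$, for all $J\ge n\ge3$, every density $f\le B$ and every $K\in\mathcal K_J$,*
$$R(\tilde f,f)\le R(K,f)+CL\,R(K,f)^{2/3}\Big(\frac{B\|K\|_1^2}n\Big)^{1/3}+CL^3\,\frac{B\|K\|_1^2}n .$$

*Proof.* See Appendix. □

The kernel may depend on $f$ and $n$, and the estimator is not told its norm or its risk. The powers of the risk, of the norm and of $n$ in the middle term are all optimal.

**Result 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda\ge1$ and $C\Lambda^2/n\le r\le c/\log n$. For every estimator $\hat f$ on the circle there are a density $f$ with $1/2\le f\le3/2$, and a kernel $K$ which is a trigonometric polynomial of degree at most $n^2$, such that*
$$\|K\|_1\le\Lambda,\qquad R(K,f)\le r,\qquad R(\hat f,f)\ge R(K,f)+c\,r^{2/3}(\Lambda^2/n)^{1/3}.$$
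*The same holds on every torus $\mathbb T^d$.*

*Proof.* See Appendix. □

To put the two results together, define on the circle
$$\mathcal E_n(r,\Lambda):=\inf_{\hat f}\ \sup\big\{R(\hat f,f)-R(K,f):\ f\le2,\ K\in\mathcal K_{n^2},\ \|K\|_1\le\Lambda,\ R(K,f)\le r\big\}.$$
In the range of Result 3.2,
$$c\,r^{2/3}\Big(\frac{\Lambda^2}n\Big)^{1/3}\le\mathcal E_n(r,\Lambda)\le C\,r^{2/3}\Big(\frac{\Lambda^2}n\Big)^{1/3}\log n+C\,\frac{\Lambda^2\log^3n}n .$$
Thus the regret is $o(r)$ if $\Lambda^2\log^3n=o(nr)$, and it is of order at least $r$ once $\Lambda^2$ is of order $nr$. Up to logarithms, $\Lambda=\sqrt{nr}$ separates the attainable oracles from the unattainable ones.

### 3.1. Bona fide kernel theory

For bona fide kernels at the classical risk level $r=n^{-4/5}$, the minimax regret is $n^{-13/15}$ up to a logarithm. This is a power of $n$ above the cost of tuning an ordered family, yet it is negligible relative to $r$. At a fixed density we obtain the following.

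**Result 3.3.** *On the circle, let $J=\lceil n^a\rceil$ with $a\ge1$ fixed. For every non-uniform density $f\le B$,*
$$R(\tilde f,f)\le\big\{1+O(n^{-1/15}\log n)\big\}\inf_{K\in\mathcal K_J,\ K\ge0}R(K,f),$$
*where the implied constant depends on $f$, $B$ and $a$.*

*Proof.* See Appendix. □

By Result 3.2, the bona fide oracle cannot be beaten uniformly on any torus. In Euclidean spaces of high dimension it can.

**Result 3.4.** *Let $d\ge11$, $B\ge1$, $a\ge1$, $\eta>0$ and $J=\lceil n^a\rceil$. There are $\delta=\delta(d,\eta)>0$ and $n_0=n_0(d,B,a,\eta)$ such that, for $n\ge n_0$, the list of candidates on $\mathbb R^d$ can be enlarged so that $\tilde f$ still satisfies Result 3.1 and also*
$$R(\tilde f,f)\le R(K,f)-n^{-4/(d+2)-\eta}$$
*for every density $f\le B$ with $\|f\|\ge1$ and every bona fide $K\in\mathcal K_J$ with $R(K,f)\le\delta$.*

*Proof.* See Appendix. □

The condition $\|f\|\ge1$ fixes the scale. It holds whenever the support of $f$ has volume at most one.

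The proof rests on a dichotomy. If a bona fide kernel passes few frequencies, it has a bias which can be removed cheaply. If it passes many, a cubic identity among sample trigonometric moments yields a nonlinear improvement. Either gain is at least about $n^{-4/(d+2)}$, while choosing the kernel costs at most about $n^{-1/3}$. The gain prevails when $d\ge11$.

## 4. Examples

### 4.1. Bias-reduced circular estimators

The local moment density estimators of [8] are convolutions with signed kernels. For example, their rule of degree one has a kernel proportional to $\cos(2\pi x)\exp\{\kappa\cos(2\pi x)\}$. Its $L^1$ norm is at most the Bessel ratio $\mathcal I_0(\kappa)/\mathcal I_1(\kappa)$, which is bounded for $\kappa\ge1$.

Result 3.1 covers simultaneously all degrees, weight functions and concentrations whose kernels lie in $\mathcal K_J$. It also covers jackknife combinations $\sum_lc_lK_l\in\mathcal K_J$ of bona fide kernels. The price then depends only on $\sum_l|c_l|$, however many terms there are.

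### 4.2. Unknown structure

A circular density of period $1/k$ calls for a kernel of the form $K(kx)$. On the torus, a density may vary at different speeds in different directions, or depend on a few integer combinations of the angles. Bona fide kernels can be adapted to each of these structures. As long as they lie in $\mathcal K_J$, the same $\tilde f$ matches them all without being told which structure to look for.

### 4.3. The unrestricted oracle

On the torus, (2.1) gives $\|K\|_1^2\le\|K\|^2\le nR(K,f)+B$. Hence Result 3.1 implies
$$R(\tilde f,f)\le CBL^3\{R(K,f)+B/n\}\qquad\text{for all }K\in\mathcal K_J .$$
This is a bound of the type proved in [9], with a larger power of the logarithm. Result 3.1 therefore interpolates between such bounds and inequalities with leading constant one.

## 5. Discussion

The $L^1$ norm of a kernel measures how much negativity has been accepted in order to reduce bias. Our results show that it also measures how hard the kernel is to compete with. Restrictions on shape are unnecessary for first-order efficiency, although removing them raises the worst-case regret to the cube-root order found here.

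The estimator is a theoretical construction. Its list of candidates is exponentially large, and we have no efficient algorithm for it. The bound $B$ must be supplied, although for asymptotic purposes one may use $B=\log n$ in Result 3.1. A logarithmic gap remains between Results 3.1 and 3.2, and we have not determined the least dimension in which the conclusion of Result 3.4 holds. Density derivatives and dependent observations, both considered in [8], are not treated.

## Appendix

We write $x\lesssim y$ for $x\le Cy$. Constants are absolute unless stated otherwise.

Besides Hoeffding's inequality, we use the Gaussian Poincaré and concentration inequalities [3]. They state that an $\ell$-Lipschitz function $\Phi$ of independent standard normal variables satisfies $\operatorname{Var}\Phi\le\ell^2$ and $P(\Phi\le E\Phi-x)\le e^{-x^2/(2\ell^2)}$.

**Lemma A.1.** *Let $(\Lambda,q)$ be as in Definition 2.2, and let $K\in\mathcal K_J$ have $\|K\|_1\le\Lambda$. Let $\gamma^\circ$ be $\operatorname{Re}\gamma$ clipped to $[0,1]$. Some $m\in\mathcal N(\Lambda,q)$ satisfies $|m-\gamma^\circ|\le2\tau$ everywhere, and $R(m,f)\le(1+32\tau)R(K,f)$ for every $f$.*

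*Proof.* Identify the torus with $[-1/2,1/2)^d$. Draw $x$ from the subprobability density $|K|1_{\mathcal C}/\Lambda$ and put $\sigma=\operatorname{sign}K(x)$. With the remaining probability put $\sigma=0$ and $x=0$. Round $x$ to $\mathbb G$, and form $p$ from $\nu$ independent copies.

On $\mathcal C\times\mathcal C$, rounding either argument of $\Lambda\cos(2\pi\omega\cdot x)$ to $\mathbb G$ changes it by at most $\tau/15$. Hence $|Ep-\operatorname{Re}\gamma|\le1/n+\tau/15$ on $\mathcal C$. By Hoeffding's inequality, the probability that $|p-Ep|>\tau/2$ somewhere on $\mathbb G$ is at most
$$2|\mathbb G|e^{-\nu\tau^2/(8\Lambda^2)}<1 .$$
So some realization has $|p-\operatorname{Re}\gamma|\le\tau/2+3\tau/15+1/n\le\tau$ throughout $\mathcal C$.

For this realization $|m-\gamma^\circ|\le2\tau$ everywhere. There are two cases.

- If $\omega\notin\mathcal C$ or $p<1/2$, then $m\le\gamma^\circ\le3/4$, and so $1-m\le(1+8\tau)(1-\gamma^\circ)$.
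- Otherwise $m\ge\gamma^\circ\ge1/4$, and so $m\le(1+8\tau)\gamma^\circ$.

Replacing $\gamma$ by $\gamma^\circ$ increases neither term of (2.1). Replacing $\gamma^\circ$ by $m$ multiplies each term by at most $(1+8\tau)^2\le1+32\tau$. □

The next lemma must hold for $H$ up to order $n$, because the list of candidates is so long.

**Lemma A.2.** *Let $W\in L^2$ be real, with Fourier transform bounded by one and supported in $\mathcal C$. Let $1\le H\le n/100$. If $\|W\|^2\ge100BH$ and $\|W*f\|^2\le\|W\|^2/2$, then*
$$P\big(\|W\|^2/n\ge50\|W*P_n\|^2\big)\le2e^{-H}.$$

*Proof.* Let $\mathcal Z$ be an isonormal Gaussian process on $L^2$, independent of the sample. Put
$$\sigma^2:=\frac{100H}n\le1,\qquad u(x):=\frac{\sigma\,\mathcal Z(W(\cdot-x))}{\|W\|},\qquad\Phi^2:=1-\Big|\int e^{\mathrm iu}f\Big|^2 .$$
Computing $E\exp\{\mathrm i\sum_lu(X_l)\}$ in the two possible orders gives
$$E\exp\Big\{-\frac{\sigma^2n^2\|W*P_n\|^2}{2\|W\|^2}\Big\}=E\Big(\int e^{\mathrm iu}f\Big)^n\le Ee^{-n\Phi^2/2}. \tag{A.1}$$

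The variable $\Phi$ is the standard deviation of $e^{\mathrm iu}$ under $f$. Convolution with $W$ is a contraction of $L^2$, and $f\le B$. Hence $\Phi$ is a Lipschitz function of $\mathcal Z$, with
$$\ell^2\le\sigma^2B/\|W\|^2\le\sigma^2/(100H).$$
Since $1-e^{-x}\ge2x/5$ on $[0,2]$,
$$E\Phi^2=E\Big[1-\exp\Big\{-\frac{\sigma^2\|W(\cdot-X_1)-W(\cdot-X_2)\|^2}{2\|W\|^2}\Big\}\Big]\ge\frac{2\sigma^2}5\Big(1-\frac{\|W*f\|^2}{\|W\|^2}\Big)\ge\frac{\sigma^2}5 .$$
The Poincaré inequality now gives $E\Phi\ge2\sigma/5$, and concentration gives $P(\Phi<\sigma/5)\le e^{-2H}$. Thus (A.1) is at most $2e^{-2H}$. Markov's inequality completes the proof. □

**Lemma A.3.** *Apply Section 2.2 to any finite list of candidates whose multipliers are even, take values in $[0,1]$ and vanish outside $\mathcal C$. Suppose that $C_0L\le H_i\le n/200$ and $\sum_ie^{-H_i}\le1/n$. Then, for every $j$,*
$$R(\tilde f,f)\le E\|S_j-f\|^2+2E\|D_j\|^2+CLBH_j/n .$$

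*Proof.* For a pair $(i,j)$ put $W:=W_i-W_j$ and $H:=H_i+H_j$. We use three events.

First, condition on one half of the sample. The corresponding $U^k(X)$ has variance at most $B\|U^k\|^2$, and each block has at least $n/(54H)$ observations. By Chebyshev's inequality, a block average errs by more than $15\sqrt{BH/n}\,\|U^k\|$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-H}$. Summing over pairs, the numbers $\langle S_i,f\rangle$ solve (2.3) with probability $1-O(1/n)$.

Second, let $\varphi^k$ be the Fourier transform of $P^k$. The frequencies in $\mathcal C$ have measure at most $e^{2L}$, and $n\le e^L$. Hoeffding's inequality at each frequency, followed by Markov's inequality, shows that with probability $1-O(1/n)$,
$$\int_{\mathcal C}\big(|\varphi^k-\varphi|^2-CL/n\big)_+\,d\omega\le1/n,\qquad k=1,2.$$
On this event, for all pairs and all $P\in\{P^1,P^2,P_n\}$,
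$$\|W*(P-f)\|^2\le(CL\|W\|^2+1)/n. \tag{A.2}$$

Third, with probability $1-O(1/n)$, all pairs satisfy
$$\|W\|^2/n\le50\|W*P_n\|^2+100BH/n. \tag{A.3}$$
This is trivial if $\|W\|^2<100BH$. If $\|W*f\|^2>\|W\|^2/2$, it follows from (A.2), because $CL/n\le1/8$ for large $C_0$. For the remaining pairs it follows from Lemma A.2 and a union bound.

Now work on the intersection of these events. By (A.2) and (A.3),
$$\|U^1\|+\|U^2\|\lesssim\sqrt L\,\Big(\|S_i-S_j\|+\|D_i\|+\|D_j\|+\sqrt{BH/n}\Big).$$
For large $C_1$ this implies
$$4b_{ij}\le\tfrac12\|S_i-S_j\|^2+\mathrm{pen}_i+\mathrm{pen}_j. \tag{A.4}$$

Put $\epsilon_i:=t_i-\langle S_i,f\rangle$, so that $|\epsilon_i-\epsilon_j|\le2b_{ij}$. The criterion (2.4) at the $j$th vertex exceeds its minimum by at least $\|S_j-S_w\|^2/2$. Rearranging this statement gives
$$\|S_w-f\|^2\le\|S_j-f\|^2+\mathrm{pen}_j+\sum_iw_i\Big\{2(\epsilon_i-\epsilon_j)-\tfrac12\|S_i-S_j\|^2-\mathrm{pen}_i\Big\}.$$
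By (A.4), the right side is at most $\|S_j-f\|^2+2\,\mathrm{pen}_j$. The exceptional event contributes $O(B/n)$ to the risk of $\tilde f$. □

**Proof of Result 3.1.** Put $R:=R(K,f)$ and
$$\Lambda:=\lceil\|K\|_1\rceil,\qquad\varrho:=B\Lambda^2L^3/n,\qquad q:=\max\{4,\lceil(R/\varrho)^{1/3}\rceil\}.$$
If $H(\Lambda,q)\le n/200$, Lemmas A.1 and A.3 give
$$R(\tilde f,f)\le R+32R/q+Cq^2\varrho .$$
Otherwise $q^2\varrho\gtrsim B$, and the same inequality follows from $\|\tilde f-f\|^2\le2B$. Finally, $R/q+q^2\varrho\lesssim R^{2/3}\varrho^{1/3}+\varrho$. □

**Proof of Result 3.2.** We may replace $\Lambda$ by its integer part. Set
$$N:=\lfloor2^{-13}(nr/\Lambda^2)^{2/3}\rfloor,\qquad k:=2^{18}\Lambda^2N,\qquad M:=2^{23},\qquad\alpha^2:=\frac1{n\sqrt N}.$$
A large $C$ ensures that $N\ge1$ and that $n$ is large. It suffices to obtain a regret of $\Lambda^2N/n$.

*The densities.* For $1\le b\le kM$ put $\omega_b:=4N(2b-1)$. Block $b$ consists of the frequencies $\omega_b+1,\dots,\omega_b+N$. All these frequencies are $O(n^{4/3})$, and hence at most $n^2/2$.

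Divide the blocks into $k$ groups of size $M$. Independently in each group, activate no block with probability $1/2$, and otherwise activate one block chosen uniformly. Let $\varepsilon_b$ indicate that block $b$ is active. With independent random signs $\sigma_{bj}$, put
$$\theta_{bj}:=\alpha\varepsilon_b\sigma_{bj},\qquad f_\theta(x):=1+\sum_{b,j}\theta_{bj}\sqrt2\cos\{2\pi(\omega_b+j)x\}.$$
Then $|\theta|^2\le k\sqrt N/n\le r/2$ and $E|\theta|^2=k\sqrt N/(2n)$.

Call $\theta$ *good* if $\|f_\theta-1\|_\infty\le1/2$. By Bernstein's inequality for trigonometric polynomials, this norm is at most twice the maximum over $13n^2$ equally spaced points. Hoeffding's inequality therefore bounds the probability that $\theta$ is not good by $26n^2e^{-1/(64r)}$, which is at most $n^{-5}$ for small $c$. The same bound holds when one group is set to zero.

*The oracle's kernel.* Let $F$ be the Fejér kernel with coefficients $(1-|j|/(2N))_+$. Put
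$$T(x):=2\sum_b\varepsilon_b\cos(2\pi\omega_bx),\qquad\tau:=\frac\Lambda{4\sqrt k},\qquad h:=1+\tau\big(T+|T|-\|T\|_1\big).$$
Note that $\tau\le1$ and $\tau\|T\|_1\le\tau\|T\|\le\Lambda/2$. Both $h$ and $|h|$ have frequencies in $4N\mathbb Z$. Therefore $\int Fh=1$, and
$$\|Fh\|_1=\|h\|_1\le\big|1-\tau\|T\|_1\big|+\tau\|T\|_1\le\Lambda,\qquad\|Fh\|^2=\|F\|^2\|h\|^2\le8N\Lambda^2 .$$
Since $T(x+1/(8N))=-T(x)$, the function $|T|$ has no component at any $\omega_b$. So the coefficient of $Fh$ at $\omega_b+j$ is $\tau\varepsilon_b(1-j/(2N))$.

Let $K_\theta$ be the convolution of $Fh$ with the Fejér kernel whose coefficients are $(1-|j|/n^2)_+$. This increases neither norm, and the coefficients on the active frequencies lie in $[\tau/4,\tau]$. For good $\theta$, (2.1) gives
$$R(K_\theta,f_\theta)\le(1-\tau/4)|\theta|^2+8\Lambda^2N/n\le r. \tag{A.5}$$
Moreover, $(\tau/4)E|\theta|^2=16\Lambda^2N/n$.

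*An arbitrary estimator.* We may clip $\hat f$ to $[1/2,3/2]$. Its coefficient vector $\hat\theta$ then has norm at most $1/2$. Write $1_\theta$ for the indicator that $\theta$ is good, and use the subscript $g$ for the coordinates in group $g$. By Bessel's inequality,
$$E\big[1_\theta\{R(\hat f,f_\theta)-|\theta|^2\}\big]\ge\sum_gE\big[1_\theta\{|\hat\theta_g|^2-2\hat\theta_g\cdot\theta_g\}\big]. \tag{A.6}$$

Fix $g$ and condition on the other groups. Let $\theta^0$ be $\theta$ with group $g$ set to zero. The cases in which $\theta^0$ is not good contribute at least $-n^{-5}$ to the $g$th term.

If $\theta^0$ is good, let $E_0$ denote expectation under $f_{\theta^0}$, and let $\mathcal L_\theta$ be the likelihood ratio of the sample with respect to this density. Put $u:=E_{\theta_g}[1_\theta\mathcal L_\theta\theta_g]$. As $\theta_g=0$ with probability $1/2$, the conditional contribution is at least
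$$E_0\big[\tfrac12|\hat\theta_g|^2-2\hat\theta_g\cdot u\big]\ge-2E_0|u|^2 .$$
Let $\Gamma$ be the Gram matrix of the basis functions of group $g$ in $L^2(1/f_{\theta^0})$. Its operator norm is at most $2$. For an independent copy $\theta_g'$ we have $E_0\mathcal L_\theta\mathcal L_{\theta'}=(1+\theta_g\cdot\Gamma\theta_g')^n$, and so
$$E_0|u|^2\le E\big[|\theta_g\cdot\theta'_g|\exp(n\,\theta_g\cdot\Gamma\theta'_g)\big].$$
The integrand vanishes unless both copies activate the same block, which has probability $1/(4M)$. On that event, the Cauchy–Schwarz inequality and the sub-Gaussian bound for random signs bound its mean by
$$\alpha^2\sqrt N\exp(4n^2\alpha^4N)=e^4/n .$$
Thus (A.6) is at least $-ke^4/(2Mn)-kn^{-5}\ge-\Lambda^2N/n-n^{-4}$.

Combining this with (A.5),
$$E\big[1_\theta\{R(\hat f,f_\theta)-R(K_\theta,f_\theta)\}\big]\ge(16-8-1)\Lambda^2N/n-2n^{-4}\ge\Lambda^2N/n .$$
Some good $\theta$ therefore has the required properties. On $\mathbb T^d$, use the same functions of the first coordinate. □

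**Proof of Result 3.3.** Choose $j\ne0$ with $A(j)>0$. The set $\{x:1-\cos(2\pi jx)\le t\}$ has length $O(\sqrt t)$, so a bona fide kernel gives it mass $O(\|K\|t^{1/4})$. Taking $t=c\|K\|^{-4}$ shows that $1-\operatorname{Re}\gamma(j)\gtrsim\|K\|^{-4}$. By (2.1),
$$R(K,f)\ge cA(j)\|K\|^{-8}+(\|K\|^2-B)/n\ge c_fn^{-4/5}$$
for large $n$, uniformly in $K$. Divide the inequality of Result 3.1 by $R(K,f)$. □

**Proof of Result 3.4.** Constants may now depend on $d,B,a,\eta$, and $n$ is large. Choose an integer $k_0\ge20$ with
$$10/k_0<\min\{\eta,\ 1/3-4/(d+2)\}.$$
Set
$$s_*:=8^{-k_0-1},\qquad\delta:=s_*^4/32,\qquad\Delta:=n^{1/k_0},\qquad N_0:=n^{d/(d+2)},\qquad q:=\lceil n^{1/3}\rceil .$$

Take $m\in\mathcal N(1,q)$ from Lemma A.1, and put $z:=1-m$. We shall construct a candidate $S$, with correction $D$, such that
$$E\|S-f\|^2+2E\|D\|^2\le R(m,f)-c\,n^{-4/(d+2)}\Delta^{-10}/L. \tag{A.7}$$
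The candidate will be determined by $m$ and by parameters from a fixed set of at most $n$ elements. Add all such candidates to the list, for every $m\in\mathcal N(1,q)$, with weight $H(1,q)$. The enlarged list depends on neither $K$ nor $f$.

By (2.2), Lemma A.3 still applies, and so Result 3.1 still holds. Lemmas A.1 and A.3 together cost $O(L^3n^{-1/3})$, which is negligible against the gain in (A.7). It therefore suffices to prove (A.7).

Put $\rho:=(1-\operatorname{Re}\gamma)^{1/2}$ and $v(t):=|\{\rho\le t\}|$. Since $\sqrt2\rho(\omega)$ is the norm of $1-e^{2\pi\mathrm i\omega\cdot x}$ in $L^2(K)$, the function $\rho$ is even and subadditive. Dilating the set $\{\rho\le t\}$ gives the classical inequality
$$v(lt)\ge l^dv(t),\qquad l=1,2,\dots \tag{A.8}$$
By (2.1) and Lemma A.1,
$$\int\rho^4A\le\delta,\qquad v(1/8)\le4\|K\|^2\lesssim n,\qquad|z-\min(\rho^2,1)|\le2/q. \tag{A.9}$$

*Case 1: $v(s_*)\le N_0$.* By (A.8), $v(t)\lesssim t^dN_0$ for $t\le s_*$. Now $\int A\ge1$ and $A\le1$. The set $\{\rho>s_*/2\}$ carries at most $1/2$ of this integral. For small $c$, the set $\{\rho\le cn^{-1/(d+2)}\}$ carries at most $1/4$. Hence there is a power of two $t$, with $n^{-1/(d+2)}\lesssim t\le s_*/2$, such that
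$$\int_{t/2<\rho\le t}A\gtrsim1/L .$$

Raise $m$ to one on $\{z\le2t^2\}$, and take $D=0$. By (A.9), this set lies in $\{\rho\le2t\}$ and contains the shell $\{t/2<\rho\le t\}$, on which $z\ge t^2/8$. The risk therefore falls by at least
$$ct^4/L-4t^2v(2t)/n\ge ct^4/L-Ct^{d+2}N_0/n\gtrsim n^{-4/(d+2)}/L .$$
This proves (A.7) in Case 1.

*Case 2: $v(s_*)>N_0$.* Since $v(1/8)/v(s_*)\le n$, some $s=8^{-j}$ with $2\le j\le k_0+1$ satisfies $v(8s)\le\Delta v(s)$. Put $N:=v(s)$, so that $N_0\le N\lesssim n$, and put $k:=\lceil\Delta\rceil$.

*Step 1: three bands of frequencies.* For $y\in\{3s+ls/(8k):0\le l<8k\}$, define the symmetric sets
$$\Omega_0:=\{s/4<\sqrt z\le2s\},\qquad\Omega_1:=\{s/2\le\sqrt z\le y\},\qquad\Omega_2:=\{y+s/(8k)\le\sqrt z\le7s\}.$$
By (A.8) and (A.9), their union has measure at most $\Delta N$, and $|\Omega_0|\ge N/2$. We claim that, for some $y$,
$$|\{(u,u'):u\in\Omega_0,\ u'\in\Omega_1,\ u+u'\in\Omega_2\}|\gtrsim N^2\Delta^{-2}. \tag{A.10}$$

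Let $\omega_1,\omega_2,\dots$ be the partial sums of independent uniform steps in $\Omega_0$. Let $\mu$ be the Fourier transform of one step, which is real. Applying (A.8) to the characteristic function $\mu^2$ gives, for $t^2\le1/2$,
$$|\{1-\mu^2\le t^2\}|\lesssim t^d\int\mu^2=t^d/|\Omega_0| .$$
The density of $\omega_k$ is therefore at most
$$\int|\mu|^k\le2^{1-k/2}\int\mu^2+\int_{\mu^2\ge1/2}e^{-k(1-\mu^2)/2}\lesssim k^{-d/2}/N .$$
Consequently $P(\sqrt{z(\omega_k)}<4s)\lesssim\Delta^{1-d/2}$, which is at most $1/2$ for large $n$.

Let $\psi$ be $\sqrt z$ clipped to $[3s,4s]$. Then $\psi(\omega_1)=3s$ and $E\psi(\omega_k)\ge7s/2$. So for some $1\le l<k$, the increment $\psi(\omega_{l+1})-\psi(\omega_l)$ has mean at least $s/(2k)$. It is then at least $s/(4k)$ with probability at least $1/(4k)$. Hence, for some $y$, with probability at least $1/(32k^2)$,
$$\psi(\omega_l)\le y\quad\text{and}\quad\psi(\omega_{l+1})\ge y+s/(8k).$$
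By subadditivity and (A.9), one step changes $\sqrt z$ by at most $2s+o(1)$. On the last event, therefore, $\omega_l\in\Omega_1$ and $\omega_{l+1}\in\Omega_2$. The joint density of $\omega_l$ and the next step is at most $|\Omega_0|^{-2}$. This proves (A.10).

*Step 2: the correction.* Let $e$ be the error of the full-sample linear estimator with multiplier $m$. Let $\varphi^1$ be the Fourier transform of $P^1$. On the three bands put $g:=(n_1/n)m/z$. There, both $z$ and $g$ are bounded above and below by positive constants. Given the first half of the sample, the conditional mean of the Fourier transform of $e$ on the bands is
$$z\{(1+g)(\varphi^1-\varphi)-\varphi^1\}. \tag{A.11}$$

Write $1_i$ for the indicator of $\Omega_i$. For $i=0,1,2$, let $Y_i$ and $Z_i$ be the real functions with Fourier transforms $1_i\varphi^1$ and $1_i(1+g)(\varphi^1-\varphi)$. For $\xi=(\xi_0,\xi_1,\xi_2)\in\mathbb R^3$ define
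$$Q(\xi):=\xi_0\,(0,-\xi_2,\xi_1),\qquad F(\xi):=\frac{Q(\xi)+|\xi|^2\xi}{1+|\xi|^2},\qquad\Psi(\xi):=\frac{|\xi|^4}{1+|\xi|^2}.$$
Direct calculation gives
$$F(\xi)\cdot\xi=\Psi(\xi),\qquad|F|^2\le2\Psi,\qquad|\nabla(F-Q)|\lesssim\sqrt\Psi,\qquad\sqrt{\Psi(\xi+\xi')}\lesssim\sqrt{\Psi(\xi)}+|\xi'|^2. \tag{A.12}$$

With $u'':=-u-u'$, set
$$M(u,u'):=1_0(u)\{1_1(u')1_2(u'')-1_2(u')1_1(u'')\}\{1+g(u'')\},$$
$$\chi(u):=\int\{M(u,u')+M(u',u)\}\,du' .$$
The function $\chi$ is even and supported on the bands, and $|\chi|\lesssim\Delta N$. Put $\lambda:=\Delta^{-7}$. Define $G=G_1+G_2$ through the Fourier transforms
$$\widehat G_1:=\frac1\lambda\sum_{i=0}^2\frac{1_i}z\,\widehat{F_i(\lambda Y)},\qquad\widehat G_2:=\frac{\lambda\chi}{n_1z}\,\varphi^1,$$
both taken to be zero off the bands. The function $G$ depends only on $m,s,y$ and the first half of the sample. With $I:=\lambda^{-2}E\int\Psi(\lambda Y)$, we have
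$$E\|G\|^2\lesssim I+\lambda^2\Delta^3(N/n)^2. \tag{A.13}$$

*Step 3: reduction to a cubic moment.* By (A.11) and (A.12),
$$E\langle G_1,e\rangle=\frac1\lambda E\int F(\lambda Y)\cdot(Z-Y)=-I+\lambda E\int Q(Y)\cdot Z+\frac1\lambda E\int(F-Q)(\lambda Y)\cdot Z .$$
Since $EZ=0$, we may subtract $(F-Q)(\lambda EY)$ inside the last integral. Put $\zeta:=Y-EY$. By (A.12), the last term is then at most
$$CE\int|\zeta||Z|\Big\{\sqrt{\Psi(\lambda Y)}+\lambda^2|\zeta|^2\Big\}\le\frac I2+C\lambda^2E\int\big(|\zeta|^4+|Z|^4\big).$$

Each coordinate of $\zeta$ or $Z$ has the form $\beta*(P^1-f)$, where $\|\beta\|^2+\|\beta\|_\infty\lesssim\Delta N$. Its integrated fourth moment is at most
$$Cn^{-2}\|\beta^2*f\|^2+Cn^{-3}\|\beta\|_4^4\lesssim\Delta^3(N/n)^2 .$$
Hence
$$E\langle G,e\rangle\le-\frac I2+C\lambda^2\Delta^3(N/n)^2+\Big\{\lambda E\int Q(Y)\cdot Z+E\langle G_2,e\rangle\Big\}. \tag{A.14}$$

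*Step 4: the moment identity.* For $u+u'+u''=0$, sorting the terms by coincidences among the sample indices gives
$$n_1^2\,E\big[\varphi^1(u)\varphi^1(u')(\varphi^1-\varphi)(u'')\big]=(n_1-1)\big\{A(u)+A(u')-2\varphi(u)\varphi(u')\varphi(u'')\big\}+1-A(u'').$$
Integrating this against $M$ gives $n_1^2E\int Q(Y)\cdot Z$. Also, by (A.11),
$$E\langle G_2,e\rangle=\frac\lambda{n_1^2}\int\chi\,\{g(1-A)-n_1A\}.$$
The terms $n_1\int\chi A$ cancel in the sum.

The other terms involving $A$ integrate to $O(\Delta N)$. The triple product, with its factor $n_1-1$, integrates to at most
$$Cn\|f\|^2\int_{\Omega_0}|\varphi|\lesssim n(\Delta N)^{1/2}$$
in absolute value. So the expression in braces in (A.14) equals
$$\frac\lambda{n_1^2}\Big[\iint M(u,u')\{1+g(u)+g(u')\}\,du\,du'+O(n\Delta N^{1/2})\Big].$$

Exchange $u'$ and $u''$ in the negative part of $M$. The double integral becomes
$$\iint1_0(u)1_1(u')1_2(u'')\,g(u)\{g(u'')-g(u')\}\,du\,du' .$$
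On this domain $g(u)\gtrsim1$ and $g(u')-g(u'')\gtrsim1/\Delta$. By (A.10), the integral is at most $-cN^2\Delta^{-3}$. It dominates the error term, because $N^{3/2}\ge n^{33/26}$ while $n\Delta^4\le n^{6/5}$.

As $\lambda=\Delta^{-7}$, (A.14) now yields
$$E\langle G,e\rangle\le-c\big\{I+\Delta^{-10}(N/n)^2\big\}.$$
Take the candidate with multiplier $m$ and correction $D:=G/L$. By (A.13),
$$E\|e+D\|^2+2E\|D\|^2=R(m,f)+\frac2LE\langle G,e\rangle+\frac3{L^2}E\|G\|^2\le R(m,f)-\frac{c\,(N/n)^2}{\Delta^{10}L}.$$
Since $(N/n)^2\ge n^{-4/(d+2)}$, this proves (A.7). □
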